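# Second-Order Contingent Derivative of a Multivalued Perturbation Map outside a Rectifiable Set of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li proved that the second-order contingent derivative of the perturbation map is the minimal set of the corresponding derivative of the feasible set map. They assumed Lipschitz continuity, second-order proto-differentiability, minicompleteness, a domination property, and single-valuedness of the perturbation map. We remove single-valuedness. For $m$ objectives, at every base point and for every parameter direction, the objective directions in which the other four conditions hold but the formula fails are covered by countably many Lipschitz graphs of dimension at most $m-2$. For two objectives they form a countable set. We refine this bound by an index of the efficient frontier and show that the refined bound is sharp. When minicompleteness and domination are dropped as well, we compute the nonempty values of the derivative in almost every direction.

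## 1. Introduction

This paper concerns the parametric multiobjective problem

$$
\text{(PVOP)}\qquad \min\ f(a,x)\quad\text{subject to}\quad a\in X(x)\subseteq R^p, \tag{1.1}
$$

with decision $a$, parameter $x\in R^n$, and objective $f:R^p\times R^n\to R^m$. Objective values are compared by a closed convex pointed cone $C\subset R^m$ with nonempty interior. For $M\subseteq R^m$, put

$$
\operatorname{Min}_C M=\{y\in M\mid M\cap(y-C)=\{y\}\},\qquad
\operatorname{WMin}_C M=\{y\in M\mid M\cap(y-\operatorname{int}C)=\emptyset\}.
$$

The feasible set map, its profile map, and the perturbation map are

$$
G(x)=f(X(x),x),\qquad G_+(x)=G(x)+C,\qquad W(x)=\operatorname{Min}_C G(x).
$$

A basic task of sensitivity analysis is to express derivatives of $W$ through those of $G$. First-order results go back to Tanino [1], Shi [2], and Kuk et al. [3]. Wang and Li [4] treated the second-order contingent derivative at $(x_0,y_0)\in\operatorname{gph}W$ in a direction $(u,v)$. Their main result [4, Theorem 4.10] is the formula

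$$
D^{(2)}W(x_0,y_0,u,v)(x)=\operatorname{Min}_C D^{(2)}G(x_0,y_0,u,v)(x) \tag{1.2}
$$

for $x\in\Omega:=\operatorname{dom}D^{(2)}G(x_0,y_0,u,v)$, under five hypotheses:

- **(H1)** $G$ is locally Lipschitz at $x_0$;
- **(H2)** the second-order contingent and adjacent derivatives of $G$ at $(x_0,y_0,u,v)$ agree;
- **(H3)** $G$ is $C$-minicomplete by $W$ near $x_0$, that is, $G(z)\subseteq W(z)+C$ for all $z$ near $x_0$;
- **(H4)** $W(z)$ is a singleton for all $z$ near $x_0$;
- **(H5)** $D^{(2)}G_+(x_0,y_0,u,v)(x)$ has the $C$-domination property for every $x\in\Omega$.

Together, (H3) and (H4) say that one feasible value is better than all others, so the objectives do not conflict.

Later second-order work includes that of Tung [5] on proto-differentiability and that of Pham and Nguyen [6] on Borwein perturbation maps. The closest results for multivalued $W$ that we know rest on uniform Henig efficiency, a uniform bound on trade-offs near $(x_0,y_0)$. This condition was used at first order by Luc et al. [7], and for second-order derivatives along rays by Bao et al. [8] and Bao and Cao [9].

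We ask what remains of (1.2) when (H4) is deleted and no bound on trade-offs replaces it. To each point of $\operatorname{gph}W$ we attach an integer $\kappa\in\{0,\dots,m-1\}$, which vanishes both under (H4) and under uniform Henig efficiency. We prove the following.

1. Assume (H1) and (H3). For every $u$, the vectors $v$ for which (H2) and (H5) hold but (1.2) fails are covered by countably many Lipschitz graphs of dimension at most $\kappa-1\le m-2$. There are no such vectors if $\kappa=0$, which recovers [4, Theorem 4.10]. This is Corollary 4.4. It follows from Theorem 4.3, which needs no Lipschitz condition and gives an explicit sufficient test for a given direction.
2. The dimension $\kappa-1$ is attained for every cone $C$ and every $\kappa\in\{1,\dots,m-1\}$ (Theorem 4.7).
3. Suppose only that $G_+$ is locally Lipschitz. For every $u$ and $\mathcal H^{m-1}$-almost every $v$ in which $G_+$ is second-order semidifferentiable, each nonempty value of $D^{(2)}W$ is a hyperplane and equals the weakly minimal set of the corresponding value of $D^{(2)}G$. For these values, domination is necessary and sufficient for (1.2) (Theorem 4.9).

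The proofs use the fact that changing $v$ merely translates the second-order difference quotient. This forces the derivative to be invariant under many translations, except in a thin set of directions.

Stratifying by the translation symmetries of a blow-up is a classical idea of Federer and Almgren; see White [10]. Our countable decomposition is close to the one used by Del Nin [11] for jump sets, and Luiro [12] has related results for directionally differentiable functions. The almost-everywhere argument is modelled on Dolzhenko's theorem on cluster sets [13]. Those works concern exceptional points, whereas here the point is fixed and the direction varies.

Section 2 fixes terminology. Section 3 proves the required properties of second-order derivatives of general set-valued maps. Section 4 applies them to (PVOP).

## 2. Preliminaries

All norms are Euclidean, $B$ is the closed unit ball, and $\mathcal H^j$ is $j$-dimensional Hausdorff measure. For $F:R^n\to2^{R^m}$, we write $\operatorname{dom}F$ for its domain, $\operatorname{gph}F$ for its graph, and $F_+=F+C$ for its profile map.

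**Definition 2.1.** The map $F$ is *locally Lipschitz* at $x_0$ if, for some $\gamma>0$,
$$F(z)\subseteq F(z')+\gamma\|z-z'\|B\quad\text{for all }z,z'\text{ near }x_0.$$
A set $M\subseteq R^m$ has the *$C$-domination property* if $M\subseteq\operatorname{Min}_CM+C$.

**Definition 2.2.** A *Lipschitz graph of dimension $j$* in a Euclidean space is a set $\{a+g(a)\mid a\in V\}$, where $V$ is a $j$-dimensional linear subspace and $g:V\to V^\perp$ is Lipschitz. A set is *countably $j$-rectifiable* if it is covered by countably many Lipschitz graphs of dimension at most $j$.

No null set is discarded in this definition. Thus "countably $0$-rectifiable" means at most countable, and "countably $(-1)$-rectifiable" means empty.

Limits of sets are taken in the Painlevé–Kuratowski sense. Convergence to a nonempty closed set is equivalent to uniform convergence of the distance functions on bounded sets [14, Chapter 4].

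## 3. Second-Order Contingent Derivatives for Set-Valued Maps

Let $(x_0,y_0)\in\operatorname{gph}F$ and $(u,v)\in R^n\times R^m$. For $h>0$, put

$$
F_h(x)=\frac{F(x_0+hu+h^2x)-y_0-hv}{h^2}. \tag{3.1}
$$

We omit the arguments $(x_0,y_0,u,v)$ from derivatives when they are clear.

**Definition 3.1** (cf. [15, 16]).

(i) *Contingent derivative:* $y\in D^{(2)}F(x)$ if there are $h_i\to0^+$ and $(x_i,y_i)\to(x,y)$ with $y_i\in F_{h_i}(x_i)$.

(ii) *Adjacent derivative:* $y\in D^{\flat(2)}F(x)$ if, for every $h_i\to0^+$, there are $(x_i,y_i)\to(x,y)$ with $y_i\in F_{h_i}(x_i)$ for large $i$.

(iii) *Lower derivative:* $y\in D_l^{(2)}F(x)$ if, for every $h_i\to0^+$ and every $x_i\to x$, there are $y_i\to y$ with $y_i\in F_{h_i}(x_i)$ for large $i$.

The map $F$ is *second-order semidifferentiable* in the direction $(u,v)$ if $D_l^{(2)}F=D^{(2)}F$.

Clearly $D_l^{(2)}F(x)\subseteq D^{\flat(2)}F(x)\subseteq D^{(2)}F(x)$. Also $(F_+)_h=F_h+C$, so $D^{(2)}F_+(x)+C=D^{(2)}F_+(x)$. If $F$ is locally Lipschitz at $x_0$, then

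$$
F_h(x')\subseteq F_h(x'')+\gamma\|x'-x''\|B \tag{3.2}
$$

for $x',x''$ in any fixed bounded set and all small $h$.

The first proposition is a sequential form of [4, Proposition 3.6], with the same argument.

**Proposition 3.2.** *For every $x$, one has $\operatorname{Min}_CD^{(2)}F_+(x)\subseteq D^{(2)}F(x)$. If $F_+$ is second-order semidifferentiable in the direction $(u,v)$, then*
$$\operatorname{Min}_CD^{(2)}F_+(x)\subseteq D_l^{(2)}F(x).$$

*Proof.* Let $y\in\operatorname{Min}_CD^{(2)}F_+(x)$. Suppose that $h_i\to0^+$, $x_i\to x$, and $w_i+c_i\to y$, where $w_i\in F_{h_i}(x_i)$ and $c_i\in C$. Both assertions follow once we show that $c_i\to0$.

Otherwise, along a subsequence, $\|c_i\|\ge\varepsilon>0$ and $c_i/\|c_i\|\to c\in C\setminus\{0\}$. The points $w_i+(1-\varepsilon/\|c_i\|)c_i$ lie in $F_{h_i}(x_i)+C$ and tend to $y-\varepsilon c$. This contradicts the minimality of $y$. □

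**Proposition 3.3.** *Let $F$ be locally Lipschitz at $x_0$, and let $D^{(2)}F=D^{\flat(2)}F$ have nonempty domain. Suppose that $D^{(2)}F_+(x)$ has the $C$-domination property for every $x$ in that domain. Then the domain is $R^n$, and $F_+$ is second-order semidifferentiable in the direction $(u,v)$.*

*Proof.* Take $y_i\in F_{h_i}(x_i)$ with $h_i\to0^+$ and $(x_i,y_i)$ convergent. For any $x$, (3.2) gives a bounded sequence of points of $F_{h_i}(x)$. Hence $D^{(2)}F(x)\ne\emptyset$.

Inclusion (3.2) also gives $D^{\flat(2)}F=D_l^{(2)}F$. By domination and Proposition 3.2,
$$
D^{(2)}F_+(x)\subseteq D^{(2)}F(x)+C=D_l^{(2)}F(x)+C\subseteq D_l^{(2)}F_+(x).\qquad\square
$$

We now let the direction vary. Let $(A_h)_{h>0}$ be an arbitrary family of subsets of $R^d$, and put

$$
A_h^w=A_h-\frac wh,\qquad A^w=\operatorname*{Lim\,sup}_{h\to0^+}A_h^w .
$$

Two choices will be used:

$$
A_h=\frac{\operatorname{gph}F-(x_0,y_0)-h(u,0)}{h^2},\qquad w=(0,v), \tag{3.3}
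$$

$$
A_h=\frac{\operatorname{gph}F-(x_0,y_0)}{h^2},\qquad w=(u,v). \tag{3.4}
$$

In both cases $A_h^w=\operatorname{gph}F_h$ and $A^w=\operatorname{gph}D^{(2)}F$. Second-order semidifferentiability of $F$ implies that $A_h^w\to A^w$.

**Proposition 3.4.** *Let $Z$ be a linear subspace of $R^d$ and let $j\ge0$. For $w\in Z$, define the linear subspace*
$$\Lambda(w)=\{\omega\in Z\mid A^w+R\omega=A^w\}.$$
*Then*
$$E=\{w\in Z\mid A_h^w\to A^w\neq\emptyset,\ \dim\Lambda(w)\le j\}$$
*is a countably $j$-rectifiable subset of $Z$.*

*Proof.* Let $d_h^w$ and $d^w$ be the distance functions of $A_h^w$ and $A^w$. Then

$$
d_h^{w'}(\zeta)=d_h^w\Big(\zeta+\frac{w'-w}{h}\Big). \tag{3.5}
$$

Fix a countable family $\mathcal V$ of subspaces of $Z$ of dimension at most $j$, dense among such subspaces in each dimension. For $V\in\mathcal V$, let $\pi_V$ be the orthogonal projection onto $V$, and consider the compact set
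$$K_V=\{\omega\in Z\mid\|\omega\|=1,\ \|\pi_V\omega\|\le\|\omega-\pi_V\omega\|\}.$$
For each integer $q\ge1$, fix a countable uniformly dense family $\mathcal F_q$ of continuous functions on $(q+1)B$.

*Step 1: a countable decomposition.* Let $w\in E$. Choose $V\in\mathcal V$ so close to $\Lambda(w)$ that $K_V\cap\Lambda(w)=\emptyset$.

For every $\omega\in K_V$, there are $\zeta\in R^d$ and $s\in[0,1]$ with $d^w(\zeta+s\omega)\ne d^w(\zeta)$. Otherwise the closed set $A^w$ would be invariant under $R\omega$. By compactness of $K_V$, there is a single integer $q$ such that every $\omega\in K_V$ admits $\zeta\in qB$ and $s\in[0,1]$ with

$$
|d^w(\zeta+s\omega)-d^w(\zeta)|>4/q. \tag{3.6}
$$

Since $d_h^w\to d^w$ uniformly on $(q+1)B$, there are $g\in\mathcal F_q$ and an integer $r\ge1$ such that

$$
|d_h^w-g|\le1/q\quad\text{on }(q+1)B\quad\text{for all }0<h\le1/r. \tag{3.7}
$$

The same bound holds for $d^w$.

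There are only countably many labels $(V,q,g,r)$. Hence $E$ is a countable union of pieces, each having a common label and diameter at most $1/(qr)$.

*Step 2: each piece lies in a Lipschitz graph.* Let $w\ne w'$ belong to one piece, and put $\omega=(w'-w)/\|w'-w\|$. Suppose that $\omega\in K_V$, and take $\zeta,s$ as in (3.6). Since $d^w$ is $1$-Lipschitz, $s>4/q$. Therefore
$$h:=\|w'-w\|/s\le1/r.$$
For this $h$, (3.5) reads $d_h^{w'}(\zeta)=d_h^w(\zeta+s\omega)$. Applying (3.7) to $w$ and to $w'$ gives $|g(\zeta+s\omega)-g(\zeta)|\le2/q$. Hence $|d^w(\zeta+s\omega)-d^w(\zeta)|\le4/q$, contrary to (3.6).

Thus $\omega\notin K_V$, that is,
$$\|(w'-w)-\pi_V(w'-w)\|<\|\pi_V(w'-w)\|.$$
The piece is therefore the graph of a Lipschitz map from a subset of $V$ into $Z\cap V^\perp$. This map has a Lipschitz extension to $V$, which completes the proof. □

When the sets $A_h^w$ need not converge, there is still an almost-everywhere statement.

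**Proposition 3.5.** *Let $M\subseteq R^d$ be a Lipschitz graph of dimension $j$. For $\mathcal H^j$-almost every $w\in M$, the tangent space $T_wM$ exists and $A^w+T_wM=A^w$.*

*Proof.* The case $j=0$ is trivial. Otherwise write $M=\psi(V)$, where $\psi(a)=a+g(a)$ as in Definition 2.2. For an open ball $U$ with rational center and radius, and an integer $r\ge1$, the set
$$E_{U,r}=\{a\in V\mid A_h^{\psi(a)}\cap U=\emptyset\ \text{ for all }0<h\le1/r\}$$
is closed. By the Rademacher and Lebesgue density theorems, almost every $a\in V$ is a point of differentiability of $\psi$ and a density point of every $E_{U,r}$ containing it. The remaining points have an $\mathcal H^j$-null image under $\psi$.

Fix such a point $a$ and put $w=\psi(a)$. Let $\zeta\notin A^w$ and $\tau=\psi'(a)b\in T_wM$. There are $U\ni\zeta$ and $r$ with $a\in E_{U,r}$. Given any $h_i\to0^+$, density provides $a_i\in E_{U,r}$ with $(a_i-a)/h_i\to b$. Then
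$$\tau_i:=\frac{\psi(a_i)-w}{h_i}\to\tau,\qquad A_{h_i}^w=A_{h_i}^{\psi(a_i)}+\tau_i.$$
For large $i$, the set $A_{h_i}^w$ therefore misses $U+\tau_i$, which contains a fixed neighborhood of $\zeta+\tau$. As $(h_i)$ was arbitrary, $\zeta+\tau\notin A^w$.

The complement of $A^w$ is thus invariant under the subspace $T_wM$, and so is $A^w$. □

## 4. Second-Order Contingent Derivative of the Perturbation Map

Fix $(x_0,y_0)\in\operatorname{gph}W$ and $e\in\operatorname{int}C$. For a given direction $(u,v)$, write
$$P(x)=D^{(2)}G_+(x_0,y_0,u,v)(x).$$
Then $D^{(2)}W(x)\subseteq D^{(2)}G(x)\subseteq P(x)$.

**Definition 4.1.** Let $\mathcal T$ be the set of all limits of sequences $(y_i-y_i')/s_i$, where
$$s_i>0,\qquad z_i\to x_0,\qquad y_i,y_i'\in W(z_i),\qquad y_i\to y_0,\qquad y_i'\to y_0.$$
The *degeneracy index* $\kappa$ is the largest dimension of a linear subspace $V\subseteq\mathcal T$ with $V\cap C\ne\{0\}$. If there is no such subspace, $\kappa=0$.

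The set $\mathcal T$ is a parametric version of Bouligand's paratingent cone. It is a closed cone with $\mathcal T=-\mathcal T$.

**Proposition 4.2.**

(i) *One always has $\mathcal T\cap\operatorname{int}C=\emptyset$ and $\kappa\le m-1$.*

(ii) *One has $\kappa=0$ under (H4). The same holds under uniform Henig efficiency, that is, if there is a convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$ such that $(G(z)-y)\cap(-K)=\{0\}$ for all $(z,y)\in\operatorname{gph}W$ near $(x_0,y_0)$.*

(iii) *Suppose that there are $\gamma>0$ and a linear map $\pi:R^m\to R^k$ such that $\|y-y'\|\le\gamma\|\pi(y-y')\|$ whenever $z$ is near $x_0$ and $y,y'\in W(z)$ are near $y_0$. Then $\kappa\le k$.*

*Proof.* (i) A limit in $\operatorname{int}C$ would give $y_i-y_i'\in\operatorname{int}C$ for large $i$, contrary to the minimality of $y_i$. In particular $\mathcal T\ne R^m$.

(ii) Under (H4), $\mathcal T=\{0\}$. Under uniform Henig efficiency, a limit in $C\setminus\{0\}$ would give $y_i-y_i'\in K\setminus\{0\}$ for large $i$, which is excluded.

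(iii) The inequality passes to the limit, so $\pi$ is injective on every subspace contained in $\mathcal T$. □

Let $S$ be the set of directions $(u,v)$ in which $G_+$ is second-order semidifferentiable at $(x_0,y_0)$. Define

$$
L(u,v)=\{l\in R^m\mid P(x)+Rl=P(x)\ \text{ for all }x\in R^n\},
$$

$$
N=\{(u,v)\in S\mid\dim L(u,v)<\kappa\},\qquad N_u=\{v\mid(u,v)\in N\}. \tag{4.1}
$$

We can now state the main result.

**Theorem 4.3.** *Suppose that (H3) holds.*

(i) *For every $u\in R^n$, the set $N_u$ is countably $(\kappa-1)$-rectifiable. The set $N$ is countably $(n+\kappa-1)$-rectifiable, and it is empty if $\kappa=0$.*

(ii) *Let $(u,v)\in S\setminus N$. For every $x$ such that $P(x)$ has the $C$-domination property,*

$$
D^{(2)}W(x)=D^{\flat(2)}W(x)=D_l^{(2)}W(x)=\operatorname{Min}_CD^{(2)}G(x). \tag{4.2}
$$

*Proof.* (i) If $\kappa=0$, then $N=\emptyset$ by definition. Let $\kappa\ge1$. For $(u,v)\in N$, the graph of $P$ is nonempty, since otherwise $L(u,v)=R^m$.

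Apply Proposition 3.4 to (3.3), with $F=G_+$ and $Z=\{0\}\times R^m$. Here $\Lambda(0,v)=\{0\}\times L(u,v)$, which proves the assertion about $N_u$.

Next apply it to (3.4), with $F=G_+$ and $Z=R^n\times R^m$. Now
$$\Lambda(u,v)\cap(\{0\}\times R^m)=\{0\}\times L(u,v).$$
Hence $\dim\Lambda(u,v)\le n+\kappa-1$ on $N$, which proves the assertion about $N$.

(ii) By (H3), $W_+=G_+$ near $x_0$. Proposition 3.2, applied to $W$, and the domination property give

$$
\operatorname{Min}_CP(x)\subseteq D_l^{(2)}W(x)\subseteq D^{(2)}W(x)\subseteq D^{(2)}G(x)\subseteq P(x)\subseteq\operatorname{Min}_CP(x)+C. \tag{4.3}
$$

It follows that $\operatorname{Min}_CD^{(2)}G(x)=\operatorname{Min}_CP(x)$. It remains to prove that $D^{(2)}W(x)\subseteq\operatorname{Min}_CP(x)$.

Suppose that $y\in D^{(2)}W(x)\setminus\operatorname{Min}_CP(x)$. By (4.3),
$$y=\bar y+c,\qquad\bar y\in\operatorname{Min}_CP(x),\qquad c\in C\setminus\{0\}.$$
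Put $L=L(u,v)$. Then $c\notin L$, since otherwise $\bar y-c\in P(x)$. Choose $h_i\to0^+$, $x_i\to x$, and $w_i\in W_{h_i}(x_i)$ with $w_i\to y$.

Let $l\in L$. Translation by $-l$ maps $P(x)$ onto itself, so $\bar y-l\in\operatorname{Min}_CP(x)$. By (4.3), there are $w_i'\in W_{h_i}(x_i)$ with $w_i'\to\bar y-l$, along the same sequences $(h_i)$ and $(x_i)$. The points
$$y_i=y_0+h_iv+h_i^2w_i,\qquad y_i'=y_0+h_iv+h_i^2w_i'$$
both belong to $W(x_0+h_iu+h_i^2x_i)$ and tend to $y_0$. Moreover, $(y_i-y_i')/h_i^2\to c+l$. Thus $c+L\subseteq\mathcal T$.

Since $\mathcal T$ is a closed symmetric cone, it contains the whole subspace $Rc\oplus L$. This subspace meets $C\setminus\{0\}$, so $\dim L+1\le\kappa$. Hence $(u,v)\in N$, a contradiction. □

In particular, one need not know $\kappa$ to use the theorem. Any direction in $S$ with $\dim L(u,v)\ge m-1$ lies outside $N$, and this test involves only the derivative of $G_+$.

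**Corollary 4.4.** *Assume (H1) and (H3), and fix $u\in R^n$. Consider the vectors $v$ for which (H2) and (H5) hold but (1.2) fails for some $x$. They form a countably $(\kappa-1)$-rectifiable, hence countably $(m-2)$-rectifiable, set. This set is at most countable if $m=2$, and it is empty under (H4) or uniform Henig efficiency.*

*Proof.* If $\Omega=\emptyset$, both sides of (1.2) are empty for every $x$. Otherwise Proposition 3.3 gives $\Omega=R^n$ and $(u,v)\in S$. By Theorem 4.3, the set in question is contained in $N_u$. Now use Theorem 4.3(i) and Proposition 4.2. □

The case (H4) is [4, Theorem 4.10], and the uniform Henig case is a contingent counterpart of the formulas in [8, 9]. The main new content is the case $\kappa\ge1$, in which neither condition can hold.

For semialgebraic problems, the differentiability hypothesis is automatic.

**Corollary 4.5.** *Assume (H1) and (H3), and let $\operatorname{gph}G$ and $C$ be semialgebraic. For every $u$, the set $N_u$ is semialgebraic of dimension at most $\kappa-1$, and hence finite if $m=2$. Formula (4.2) holds whenever $v\notin N_u$ and $P(x)$ has the $C$-domination property.*

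*Proof.* Fix $(u,v)$ and $y\in P(x)$. The function $h\mapsto\operatorname{dist}(y,G_h(x)+C)$ is semialgebraic, so it has a limit in $[0,\infty]$ as $h\to0^+$. By (3.2), its lower limit is zero. Its limit is therefore zero, and (3.2) gives $y\in D_l^{(2)}G_+(x)$. Thus $S=R^n\times R^m$.

By the Tarski–Seidenberg theorem, $N_u$ is semialgebraic. The dimension of a semialgebraic set equals its Hausdorff dimension, so Theorem 4.3 gives the remaining assertions. □

**Remark 4.6.** In the direction $(u,v)=(0,0)$, the second-order contingent derivative is the first-order one. This direction may belong to $N$, so Theorem 4.3 does not assert the first-order formula in general.

The next theorem shows that exceptional directions do occur and that their dimension cannot be lowered. Call a nonempty compact subset $\Gamma$ of a subspace $H$ *thin* if, for every $v\in\Gamma$, the sets $(\Gamma-v)/h$ converge as $h\to0^+$ to a nowhere dense subset of $H$. If $\dim H=k\ge1$, then points are thin, and so are compact $C^1$ submanifolds of dimension less than $k$, with or without boundary.

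**Theorem 4.7.** *Let $1\le k\le m-1$, and let $H$ be a $k$-dimensional subspace with $H\cap C=\{0\}$. Let $\Gamma=\bigcup_{j\ge1}\Gamma_j$ be a bounded union of thin subsets of $H$. There is a problem (PVOP) with $n=1$ and $(x_0,y_0)=(0,0)$ such that, for $u=1$:*

(i) *(H1) and (H3) hold, and (H2) and (H5) hold for every $v\in R^m$;*

(ii) *formula (1.2) fails for every $x$ if $v\in\Gamma$, and holds for every $x$ if $v\notin\Gamma$;*

(iii) *$\kappa\le k$, with equality if $\mathcal H^{k-1}(\Gamma)>0$.*

*Proof.* *Construction.* Put $\rho(a)=\min\{t\in R\mid a+te\in C\}$. This function is finite and sublinear, and $a+te\in C$ if and only if $t\ge\rho(a)$. Since $H\cap C=\{0\}$, there is $\alpha>0$ with $\rho(a)\ge\alpha\|a\|$ on $H$. Write $t^+=\max\{t,0\}$. For $a\in H\cong R^k$ and $z\in R$, define

$$
\varphi(a,z)=\sup_{j\ge1}\ \max_{g\in\Gamma_j}\big(2^{-j}z^2-\rho(zg-a)\big)^+,
$$

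$$
f(a,z)=a+\frac{\varphi(a,z)}{1+|z|}\,e,\qquad X(z)=B\cap H.
$$

Since $\Gamma$ is bounded, $f$ is locally Lipschitz, and (H1) holds. Moreover,
$$0\le\varphi(a,z)\le z^2,\qquad\varphi(a',z)-\varphi(a,z)\le\rho(a'-a).$$
For $a'\ne a$, it follows that
$$\frac{\varphi(a',z)-\varphi(a,z)}{1+|z|}<\rho(a'-a).$$
This includes $z=0$, where $\varphi$ vanishes. Thus $f(a',z)-f(a,z)\notin C$. Consequently $W=G$, and (H3) holds.

*Derivatives.* Every point of $G(z)$ lies within $z^2\|e\|$ of $H$. If $v\notin H$, then $D^{(2)}G$ has empty graph, and (H2), (H5), and (1.2) hold trivially.

Let $v\in H$. For $v\in\Gamma_j$, put $T_j=\operatorname{Lim}_{h\to0^+}(\Gamma_j-v)/h$. Define
$$
\psi(b)=\sup_{j:\,v\in\Gamma_j}\ \max_{\tau\in T_j}\big(2^{-j}-\rho(\tau-b)\big)^+,\qquad b\in H,
$$
with $\psi=0$ if $v\notin\Gamma$. We have

$$
\frac{\varphi(hv+h^2b',\,h+h^2x')}{h^2}
=\sup_j\max_{g\in\Gamma_j}\Big(2^{-j}(1+hx')^2-\rho\Big(\frac{g-v}{h}+x'g-b'\Big)\Big)^+. \tag{4.4}
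$$

Let $h\to0^+$ and $(x',b')\to(x,b)$. Only points $g$ with $\|g-v\|=O(h)$ contribute a positive value. The $j$th maximum therefore tends to zero if $v\notin\Gamma_j$, and to
$$\max_{\tau\in T_j}\big(2^{-j}-\rho(\tau+xv-b)\big)^+$$
if $v\in\Gamma_j$. It is bounded by $2^{-j}(1+hx')^2$, so the limit commutes with the supremum over $j$. Hence (4.4) tends to $\psi(b-xv)$, and

$$
D^{(2)}W(x)=D^{(2)}G(x)=D_l^{(2)}G(x)=xv+\{b+\psi(b)e\mid b\in H\}. \tag{4.5}
$$

This proves (H2).

*Domination.* There is $\beta>0$ with $\operatorname{dist}(c,H)\ge\beta\|c\|$ for all $c\in C$. For small $h$ and bounded $x'$, the sets $G_h(x')$ lie within a fixed distance of $H$. Hence the cone components in any sequence defining a point of $P(x)$ are bounded, and $P(x)=D^{(2)}G(x)+C$.

Fix $y\in P(x)$. If $y-c=w+c'$ with $c,c'\in C$ and $w\in D^{(2)}G(x)$, the same estimate bounds $c+c'$. As $C$ is closed and pointed, it also bounds $c$. Thus $P(x)\cap(y-C)$ is compact. Minimizing over it a linear functional that is positive on $C\setminus\{0\}$ gives a minimal point of $P(x)$ below $y$. This proves (H5).

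*Failure of the formula.* If $v\in H\setminus\Gamma$, the set in (4.5) is $H$. All its points are minimal, so (1.2) holds.

Let $v\in\Gamma$. Then $\psi$ is continuous and $\psi(0)>0$. By Baire's theorem, there is $b\in H$ outside all the sets $T_j$ with $\psi(b)>0$. Since $2^{-j}\to0$, the supremum defining $\psi(b)$ is attained at some $j$ and $\tau\in T_j$. Then $\tau\ne b$ and
$$\psi(\tau)\ge2^{-j}=\psi(b)+\rho(\tau-b).$$
Therefore $(\tau+\psi(\tau)e)-(b+\psi(b)e)\in C\setminus\{0\}$. The set in (4.5) contains a nonminimal point, and (1.2) fails.

*The index.* We have $\mathcal T\subseteq H\oplus Re$ and $e\notin\mathcal T$, so $\kappa\le k$. By Corollary 4.4, $\Gamma$ is countably $(\kappa-1)$-rectifiable. If $\mathcal H^{k-1}(\Gamma)>0$, this forces $\kappa=k$. □

Subspaces $H$ as in the theorem exist for every $k\le m-1$, because $C$ is closed and pointed. The exceptional set can be dense in a ball of $H$. For $m=2$, every nonempty bounded countable subset of the line $H$ is exactly the exceptional set of some problem.

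The following example shows that domination cannot be omitted from Theorem 4.3.

**Example 4.8.** Let $C=R_+^2$ and $G(z)=\{y\in R^2\mid y_2\ge y_1^2\}$ for all $z$. Then $W(z)=\{(s,s^2)\mid s\le0\}$, and (H1) and (H3) hold. Take $y_0=0$, any $u$, and $v=(-t,0)$ with $t>0$. Both $G$ and $G_+$ are second-order semidifferentiable in this direction, and
$$
D^{(2)}G(x)=P(x)=\{y\mid y_2\ge t^2\},\qquad D^{(2)}W(x)=\{y\mid y_2=t^2\}.
$$
Since $\operatorname{Min}_CD^{(2)}G(x)=\emptyset$, formula (1.2) fails for uncountably many $v$.

In this example $D^{(2)}W(x)=\operatorname{WMin}_CD^{(2)}G(x)$. Our last theorem shows that this is the typical behavior.

Let $Q=DG_+(x_0,y_0)(u)$ be the first-order contingent derivative. It consists of the limits of sequences $v_i$ with $y_0+h_iv_i\in G_+(x_0+h_iu_i)$, $h_i\to0^+$, and $u_i\to u$. It is closed, and $Q+C=Q$. Its boundary $\Sigma_u$ is therefore either empty or the $(m-1)$-dimensional Lipschitz graph
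$$\{a+\theta(a)e\mid a\in e^\perp\},\qquad\theta(a)=\min\{t\mid a+te\in Q\}.$$

**Theorem 4.9.** *Let $G_+$ be locally Lipschitz at $x_0$, and fix $u\in R^n$. There is a set $Z_u\subseteq R^m$ with $\mathcal H^{m-1}(Z_u)=0$ and the following property. If $(u,v)\in S$, $v\notin Z_u$, and $y\in D^{(2)}W(x)$, then $v\in\Sigma_u$, the tangent space $T=T_v\Sigma_u$ exists, and*

$$
D^{(2)}W(x)=\operatorname{WMin}_CD^{(2)}G(x)=y+T. \tag{4.6}
$$

*In this situation the following are equivalent:*

(a) *formula (1.2) holds at $x$;*

(b) *$P(x)$ has the $C$-domination property;*

(c) *$T\cap C=\{0\}$.*

*Proof.* If $\Sigma_u=\emptyset$, put $Z_u=\emptyset$. Otherwise apply Proposition 3.5 to $M=\{0\}\times\Sigma_u$ and to the three families (3.3) with $F=W$, $G$, and $G_+$. We obtain a null set $Z_u$ such that, for $v\in\Sigma_u\setminus Z_u$, the space $T$ exists and the sets $D^{(2)}W(x)$, $D^{(2)}G(x)$, and $P(x)$ are $T$-invariant for all $x$.

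Let $(u,v)\in S$ and $v\notin Z_u$. We first show that

$$
P(x)\cap(y-\operatorname{int}C)=\emptyset\quad\text{for every }y\in D^{(2)}W(x). \tag{4.7}
$$

Take $w_i\in W_{h_i}(x_i)$ with $h_i\to0^+$ and $(x_i,w_i)\to(x,y)$. By semidifferentiability, any point of the intersection in (4.7) is a limit of points of $G_{h_i}(x_i)+C$. This would give $w_i\in G_{h_i}(x_i)+\operatorname{int}C$ for large $i$, contrary to $W_{h_i}(x_i)=\operatorname{Min}_CG_{h_i}(x_i)$.

Now fix $y\in D^{(2)}W(x)$. Then $v\in Q$. Suppose that $v\in\operatorname{int}Q$, so that $v-\varepsilon e\in Q$ for some $\varepsilon>0$. By the Lipschitz property, there are $t_i\to0^+$ and $v_i\to v-\varepsilon e$ with
$$y_0+t_iv_i\in G_+(x_0+t_iu+t_i^2x).$$
For every $\eta\in R^m$, we have $v+t_i\eta-v_i\in C$ for large $i$. Thus $P(x)=R^m$, contrary to (4.7). Hence $v\in\Sigma_u\setminus Z_u$, and $y+T\subseteq D^{(2)}W(x)$.

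Since $R^m=T\oplus Re$, the $T$-invariance of $P(x)$ and (4.7) give

$$
P(x)=y+T+[0,\infty)e. \tag{4.8}
$$

A point $y+\tau+te$ with $\tau\in T$ and $t>0$ lies in $y+\tau+\operatorname{int}C$, and $y+\tau\in D^{(2)}G(x)$. Such a point is therefore not in $\operatorname{WMin}_CD^{(2)}G(x)$, and by (4.7) it is not in $D^{(2)}W(x)$. On the other hand, (4.7) shows that all points of $y+T$ are weakly minimal in $D^{(2)}G(x)$. This proves (4.6).

If $T\cap C\ne\{0\}$, then no $T$-invariant set has a minimal point, so (a) and (b) both fail.

If $T\cap C=\{0\}$, then $y+C\subseteq P(x)$ and (4.8) give $C\setminus\{0\}\subseteq T+(0,\infty)e$. Consequently
$$\operatorname{Min}_CP(x)=\operatorname{Min}_CD^{(2)}G(x)=y+T,$$
and (a) and (b) both hold. □
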